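\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dfc}{\mathrm{def}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Min-Max Regret and OWA Regret over Strongly Base Orderable Matroids: Approximation Ratios of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of choosing a matroid base that minimizes an ordered weighted average (OWA) of its regrets under $K$ scenarios, where the weights are non-increasing. For min-max regret, the best published ratio that depends on $K$ alone is linear. We give a deterministic polynomial-time algorithm with ratio $O(\log K/\log\log K)$ for all strongly base orderable matroids and all paving matroids. The first class covers selection, representatives selection, laminar and transversal matroids, gammoids, and spanning trees of series-parallel graphs. More precisely, the ratio is $O(\log D/\log\log D)$, where $D\le\lceil 2w_1K\rceil$ is an explicit parameter of the weights. For the $p$-norm of the regrets, with integer $p\geq 2$, it is $O(p/\log p)$. Unless NP\,=\,RP, the dependence on each of $K$, $D$ and $p$ is optimal up to a constant factor, already for costs on partition matroids. The usual linear relaxations have a gap of $\Omega(K)$ for regrets. Our algorithm is instead a local search whose potential function is adjusted according to its earlier local optima.
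\end{abstract}

\section{Introduction}

A decision that must be taken before its costs are known is often judged afterwards by its \emph{regret}, the amount by which it is more expensive than the best decision for the scenario that occurred. Minimizing the largest regret over a list of $K$ scenarios is a basic model of robust optimization~\cite{ABV09,KY97}. The \emph{Ordered Weighted Averaging} (OWA) criterion~\cite{YA88} makes this model less conservative by giving weight to the other scenarios as well. Baak, Goerigk, Kasperski and Zieli\'nski~\cite{BGKZ23} proposed a common framework in which OWA is applied to costs, to regrets, or to any nonnegative deviations from a reference vector.

Although costs and regrets fit into one framework, much less is known about regrets. For costs, the min-max problem over matroid bases is approximable within $O(\log K/\log\log K)$ by dependent rounding~\cite{CVZ10} (see also~\cite{D13}), and the $p$-norm problem within $O(p/\log p)$~\cite{MS18}. For min-max regret, averaging the scenarios gives the ratio~$K$~\cite{ABV09}, and scenario aggregation improves it by constant factors~\cite{CG18}. Whether $K$ can be beaten was asked in~\cite{KKZ15} even for representatives selection. For OWA with non-increasing weights, averaging gives $w_1K$, where $w_1$ is the largest weight~\cite{BGKZ23,KZ15}. In~\cite{BGKZ23} this is improved to $O(\sqrt K)$ for costs on matroids, but the extension to regrets needs an additional assumption and loses a factor depending on the reference vector. That paper also asks for closing the gap between upper and lower bounds for various weight distributions, in particular for $w_1=\Theta(1/\sqrt K)$.

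In this paper, we answer these questions, for regrets as well as costs, for the class of \emph{strongly base orderable} matroids. This class contains all gammoids~\cite{O11,S03}. It therefore models the choice of items under nested quotas, of unit jobs that can meet their deadlines, of workers who can be assigned to given tasks, of sources that can be connected by disjoint paths, and of a spanning tree in a series-parallel graph. We show that min-max regret is approximable within $O(\log K/\log\log K)$. For other non-increasing weights, $K$ is replaced by a parameter that we call the dilation of the weights. The algorithm also works for paving matroids, which are conjectured to comprise almost all matroids~\cite{MNWW11}. Matching lower bounds hold already for costs on partition matroids. Thus, for the class of strongly base orderable matroids, passing from costs to regrets changes the best worst-case ratio by at most a constant factor. Our results do not cover all matroids, and in particular not spanning trees of arbitrary graphs.

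The rounding methods used for costs do not carry over. We show that their relaxations have a gap of $(K-1)/2$ for regrets on transversal matroids. We use a non-oblivious local search~\cite{FW14,KMSV98} instead. It views a regret as the area under a profile of rank deficiencies, and it penalizes long flat stretches of this profile. The penalty is waived at certain places, which are learned from earlier local optima. Changing the objective after each local optimum is the idea behind the guided local search heuristic~\cite{VT99}, and our counting argument resembles the one for frequent items in~\cite{MG82}. The passage from OWA to sums of threshold functions follows Chakrabarty and Swamy~\cite{CS19}. The lower bound is included to establish tightness. It adapts the partition systems of Feige~\cite{F98}, which were applied to congestion costs in~\cite{PG21}. For earlier hardness results of this kind, see~\cite{CGKT07,KZ11}.

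The paper is organized as follows. Section~\ref{sec:prel} collects facts on weights and matroids. Section~\ref{sec:def} states the problem and the main theorem, and gives the gap example. Section~\ref{sec:hard} contains the lower bound. Sections~\ref{sec:pot} and~\ref{sec:alg} develop the local search, and Section~\ref{sec:appl} applies it to OWA and to $p$-norms. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}
\label{sec:prel}

We write $[K]=\{1,\dots,K\}$ and $[s]_+=\max\{s,0\}$, and $\one_I$ is the indicator function of a set~$I$. Logarithms are binary, and
\[
\psi(D)=\frac{\log (4D)}{\log\log (4D)}\qquad(D\ge1).
\]
Throughout, the weights are rational and satisfy $w_1\ge\dots\ge w_K\ge0$ and $\sum_k w_k=1$. Let $W(m)=w_1+\dots+w_m$, with $W(0)=0$. For $\pmb v\in\Rset^K_+$, the value $\OWA_{\pmb w}(\pmb v)$ is the scalar product of $\pmb w$ with the non-increasing rearrangement of $\pmb v$. Let $\Top_\ell(\pmb v)$ be the sum of the $\ell$ largest components of $\pmb v$, and let $\lambda_\ell=w_\ell-w_{\ell+1}\geq 0$, where $w_{K+1}=0$. Then $\sum_\ell\lambda_\ell=w_1$, $\sum_\ell\ell\lambda_\ell=1$, and for every $t\ge 0$
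\begin{equation}
\label{etop}
\OWA_{\pmb w}(\pmb v)=\sum_{\ell\in[K]}\lambda_\ell\Top_\ell(\pmb v),\qquad
\Top_\ell(\pmb v)\le \ell t+\sum_{k\in[K]}[v_k-t]_+ .
\end{equation}
In particular, $\OWA_{\pmb w}$ is a monotone norm lying between $\lVert\pmb v\rVert_1/K$ and $\lVert\pmb v\rVert_\infty$.

\begin{definition}
The \emph{dilation} $D(\pmb w)$ is the least integer $D\ge2$ such that $W(\lfloor m/D\rfloor)\le W(m)/2$ for all $m\in[K]$.
\end{definition}

\begin{prop}
\label{pdil}
Let $D=D(\pmb w)$. Then $D\le\lceil 2w_1K\rceil$. If $y_1\ge\dots\ge y_K\ge0$ and $y_k=0$ for $k>K$, then $\sum_{k\in[K]}w_k\,y_{kD^j}\le 2^{-j}\,\OWA_{\pmb w}(\pmb y)$ for every integer $j\ge0$.
\end{prop}
\begin{proof}
For $D'\ge2w_1K$ we have $W(\lfloor m/D'\rfloor)\le w_1m/D'\le m/(2K)\le W(m)/2$. The vector $\pmb y$ is a nonnegative combination of the vectors $\one_{[m]}$. For such a vector the second claim reads $W(\lfloor m/D^j\rfloor)\le2^{-j}W(m)$, which follows by induction on~$j$.
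\end{proof}

Let $\mathcal M$ be a matroid on a set $E$ of $n$ elements, with rank function $\rk$ and set of bases $\X$. The \emph{deficiency} of a base $X$ on a set $S\subseteq E$ is
\[
\dfc_X(S)=\rk(S)-|X\cap S|\ge0 .
\]
The matroid is \emph{strongly base orderable} if for all $X,O\in\X$ there is a bijection $\pi:X\setminus O\to O\setminus X$ such that $(X\setminus J)\cup\pi(J)\in\X$ for all $J\subseteq X\setminus O$. It is \emph{paving} if every circuit has at least $\rk(E)$ elements. The next proposition is all that we need from these classes.

\begin{prop}
\label{pexch}
Let $\mathcal M$ be strongly base orderable or paving, and let $X,O\in\X$ satisfy $|X\setminus O|\ge4$. There is a bijection $\pi:X\setminus O\to O\setminus X$ such that $X-f+\pi(f)\in\X$ for every $f\in X\setminus O$, and for every $S\subseteq E$ the set $U_S=\{f\in S\cap(X\setminus O):\pi(f)\notin S\}$ satisfies
\[
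|U_S|\le 2\,\dfc_O(S).
\]
\end{prop}
\begin{proof}
If $\mathcal M$ is strongly base orderable, take $\pi$ from the definition. The set $(O\setminus\pi(U_S))\cup U_S$ is a base with $|O\cap S|+|U_S|$ elements in $S$. Hence $|U_S|\le\dfc_O(S)$.

Let $\mathcal M$ be paving (compare~\cite{BS16} for the first step). Call $f\in X\setminus O$ and $e\in O\setminus X$ \emph{compatible} if $X-f+e$ and $O-e+f$ are both bases. The circuit in $X+e$ misses at most one element of $X$. So for each $e$ the first condition fails for at most one $f$. Likewise, for each $f$ the second fails for at most one $e$. Suppose that the compatible pairs contain no perfect matching. By Hall's theorem there are $J\subseteq X\setminus O$ and $J'\subseteq O\setminus X$ with $|J|+|J'|=|X\setminus O|+1\ge5$ and no compatible pair between them. Then $|J||J'|\le|J|+|J'|$, so one of the two sets is a singleton. Its element has no compatible partner at all, contrary to the symmetric exchange property of matroids~\cite{S03}.

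Let $\pi$ be a perfect matching of compatible pairs. If $\dfc_O(S)=0$, then $U_S=\emptyset$, because each $O-\pi(f)+f$ is a base. If $\rk(S)\le\rk(E)-2$, then $S$ is independent and $|U_S|\le|S\setminus O|=\dfc_O(S)$. In the remaining case $|U_S|\le|O\setminus S|\le\dfc_O(S)+1\le2\,\dfc_O(S)$.
\end{proof}

The bijection $\pi$ is used only in the analysis. The algorithm accesses $\mathcal M$ through an independence oracle.

\section{Problem formulation}
\label{sec:def}

Let $\mathcal P$ be the problem of finding a cheapest base of $\mathcal M$. We are given rational scenarios $\pmb c_1,\dots,\pmb c_K\in\Rset^E_+$ and a vector $\pmb b\in\Rset_+^K$ with $b_k\le\min_{X\in\X}c_k(X)$, where $c_k(X)=\sum_{e\in X}c_k(e)$. Put $\pmb v_{\pmb b}(X)=(c_k(X)-b_k)_{k\in[K]}$. As in~\cite{BGKZ23}, we consider
\[
\textsc{Owa}~\mathcal P:\ \min_{X\in\X}\OWA_{\pmb w}(\pmb v_{\pmb b}(X)),\qquad\qquad
p\textsc{-norm}~\mathcal P:\ \min_{X\in\X}\lVert\pmb v_{\pmb b}(X)\rVert_p .
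\]
For $\pmb b=\pmb 0$ these problems aggregate costs. For the largest admissible $\pmb b$ they aggregate the regrets $r_k(X)=c_k(X)-\min_{X'\in\X}c_k(X')$, and then $\pmb w=(1,0,\dots,0)$ gives min-max regret. Our main result is the following.

\begin{thm}
\label{tmain}
Let $\mathcal M$ be strongly base orderable or paving. For all non-increasing weights and all admissible $\pmb b$, the $\textsc{Owa}~\mathcal P$ problem is approximable within $O(\psi(D(\pmb w)))$. For every integer $p\ge2$, the $p\textsc{-norm}~\mathcal P$ problem is approximable within $O(p/\log p)$. Both algorithms are deterministic and run in polynomial time, and the hidden constants are absolute.
\end{thm}

We first express regrets through deficiencies. Order the elements so that $c_k(e_1)\le\dots\le c_k(e_n)$. The greedy base has deficiency zero on every prefix of this order, so summation by parts gives
\begin{equation}
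\label{egaps}
r_k(X)=\sum_{i=1}^{n-1}\bigl(c_k(e_{i+1})-c_k(e_i)\bigr)\,\dfc_X(\{e_1,\dots,e_i\}).
\end{equation}
For integer costs, call the nonnegative integers \emph{levels}. The \emph{profile} of $X$ in scenario $k$ is the function on levels
\[
d^X_k(\tau)=\dfc_X(\{e:c_k(e)\le\tau\}).
\]
It has finite support, and $r_k(X)=\lVert d^X_k\rVert_1$ by~(\ref{egaps}). A swap from $X$ to $X-f+e$ raises the profile by one on the interval $[c_k(f),c_k(e))$ if $c_k(f)<c_k(e)$. Otherwise it lowers the profile by one on $[c_k(e),c_k(f))$.

An instance is \emph{$N$-normalized} if all its costs are multiples of $16$ in $[0,N]$. It suffices to treat regrets in such instances.

\begin{prop}
\label{pscale}
Let $F$ be a monotone norm with $\lVert\pmb v\rVert_1/K\le F(\pmb v)\le\lVert\pmb v\rVert_\infty$, and let $\alpha\ge1$ be an integer. Suppose that in $N$-normalized instances a base $X$ with $F(\pmb r(X))\le\alpha(\min_{O\in\X}F(\pmb r(O))+1)$ can be found in time polynomial in $N$ and the input size. Then $\min_{X\in\X}F(\pmb v_{\pmb b}(X))$ is approximable within $2\alpha+2$ in time polynomial in $\alpha$ and the input size.
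\end{prop}
\begin{proof}
The greedy algorithm for $\sum_k\pmb c_k$ finds the least average regret $\bar r$. If $\bar r=0$, its output is optimal. Otherwise scale the data so that $\bar r=16n^2$. The value $\OPT=\min_O F(\pmb r(O))$ lies in $[\bar r,K\bar r]$.

Round each difference $c_k(e_{i+1})-c_k(e_i)$ down to a multiple of $16$, cap it at $U=48\alpha K^2n^2$, and set $c_k(e_1)=0$. This gives an $nU$-normalized instance, in which no regret has increased, by~(\ref{egaps}). Let $X$ be the base found for it. Every new regret of $X$ is at most $K\cdot2\alpha\,\OPT<U$. So $X$ has deficiency zero wherever a difference was capped. Consequently each original regret of $X$ exceeds the new one by at most $16n^2\le\OPT$, and $F(\pmb r(X))\le(2\alpha+1)\OPT$.

Finally, $\pmb v_{\pmb b}(X)=\pmb r(X)+\pmb s$ for a fixed vector $\pmb s\ge\pmb 0$. Both $\OPT$ and $F(\pmb s)$ are at most $\min_O F(\pmb v_{\pmb b}(O))$, and the triangle inequality completes the proof.
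\end{proof}

We end the section with an example showing why regrets need a new method. For costs, one rounds a fractional point which, for each scenario separately, is a mixture of solutions that are good in that scenario. For regrets such a point is of little use.

\begin{prop}
\label{pgap}
For every $K\ge3$ there is an instance on a transversal matroid in which every base has maximum regret at least $K-1$, although the polytopes $\mathrm{conv}\{\one_X:X\in\X,\ r_k(X)\le2\}$, $k\in[K]$, have a common point.
\end{prop}
\begin{proof}
Let $q=K-1$. There are slots $f_{j,i}$ for $j\in[q]$ and $0\le i\le q$, where $f_{1,q},\dots,f_{q,q}$ all denote one slot $f^*$. Each slot is also an element, which can be assigned only to that slot. For $i,j\in[q]$, an element $e_{j,i}$ can be assigned to $f_{j,i-1}$ or $f_{j,i}$. One more element $e$ can be assigned to any $f_{j,0}$. The bases are the sets that can be assigned bijectively to the slots.

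In scenario $j\in[q]$ the elements $f_{j,i}$ and $e_{j,i}$ cost $i$, and all others cost $q$. No element is cheaper than a slot to which it can be assigned. So the regret of a base is the total excess of its elements over their slots. The only positive excesses are $1$ for $e_{j,i}$ in $f_{j,i-1}$, and $q$ for $e$ in $f_{j,0}$. In scenario $K$ the element $e$ costs $0$ and all others cost $q$. Thus every base, with or without $e$, has regret at least $q$ in some scenario.

Fix $j\in[q]$ and split $[q]$ into $q-1$ parts $P_l$, $l\in[q]\setminus\{j\}$, of size at most two. For each $l\neq j$ form a base as follows. Assign $e$ to $f_{l,0}$, assign $e_{l,i}$ to $f_{l,i}$ for $i\in[q]$, and assign $e_{j,i}$ to $f_{j,i-1}$ for $i\in P_l$. The other slots keep their own elements. These $q-1$ bases have $r_j\le2$ and $r_K=0$. Their average is $1$ on $e$, $0$ on $f^*$, $\frac1{q-1}$ on every other non-slot element, and $1-\frac1{q-1}$ on every other slot. This point does not depend on~$j$.
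\end{proof}

\section{Robust matroidal problems with the OWA criterion}

\subsection{A hardness result}
\label{sec:hard}

In \emph{representatives selection}, one item is chosen from each of several disjoint groups. The feasible sets are the bases of a partition matroid, which is strongly base orderable.

We reduce from \textsc{Label Cover}. An instance is a bipartite graph with a probability distribution on its edges, a set of labels, and for each edge $uv$ a partial map from labels of the left vertex $u$ to labels of the right vertex $v$. Its value is the largest probability, over labelings of the vertices, that a random edge maps the label of $u$ to the label of $v$.

\begin{thm}[{\cite[Corollary~1.4]{DS14}}]
\label{tlc}
For \textsc{Label Cover} instances of size $s$ with at most $s$ labels, it is NP-hard to distinguish value $1$ from value at most $1/\log^2s$.
\end{thm}

\begin{thm}
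\label{thard}
Unless NP\,=\,RP, there are absolute constants $c_0>0$, $\Lambda_0$ and $p_0$ such that the following holds for representatives selection, both for costs and for regrets.
\begin{enumerate}
\item[(i)] Fix $\epsilon>0$. For each $K$, let non-increasing weights $\pmb w$ and integers $m,\Lambda$ be computable in time polynomial in $K$. Suppose that for all large $K$
\[
K^\epsilon\le m\le K,\qquad\Lambda_0\le\Lambda\le m,\qquad W(\lceil m/\Lambda\rceil)\ge W(m)/2 .
\]
Then $\textsc{Owa}~\mathcal P$ with these weights is not approximable within $c_0\psi(\Lambda)$ in polynomial time.
\item[(ii)] For fixed $p\ge p_0$, $p\textsc{-norm}~\mathcal P$ is not approximable within $c_0\,p/\log p$ in polynomial time.
\end{enumerate}
\end{thm}
\begin{proof}
Take an instance from Theorem~\ref{tlc}. To make its maps total, add $h=\lceil\log^2s\rceil$ new right labels and replace each edge by $h$ equally likely copies. The $i$-th copy sends all unmapped labels to the $i$-th new label. The value of a no-instance is then at most $\delta=2/\log^2s$.

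(i) The group of a left vertex $u$ consists of one item $(u,\sigma)$ for each label $\sigma$ and one dummy item. Let $n$ be the number of items, and take $K=\lceil(4n+8)^{2/\epsilon}\rceil$, so that $\sqrt m\ge4n+8$. Let $j$ be the largest integer with $8(3j)^j\le\sqrt\Lambda$. Then $j=\Theta(\psi(\Lambda))$. Since $j=O(\log s)$, we may assume $\delta\le1/(4j)$.

We draw $m-1$ scenarios independently, as follows. Let $v$ be the right end of a random edge. For each right label $a$, draw independently a random edge conditioned to end in $v$, say $uv$. Add $1$ to the cost of every item $(u,\sigma)$ such that this edge maps $\sigma$ to $a$. In one further scenario the dummy items cost $jK$. All costs not mentioned, including those of the remaining $K-m$ scenarios, are zero. Every scenario has a solution of cost zero, so regrets equal costs.

In a yes-instance, choose the items of a labeling of value $1$. Their cost in each random scenario is exactly $1$, since only the label $a$ given to $v$ contributes. The OWA value is thus at most $W(m)$.

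Consider a no-instance. A solution with a dummy item has OWA value at least $w_1jK\ge j$. Any other solution is a labeling of the left vertices. Fix one, and let $q_{v,a}$ be the probability that a random edge ending in $v$ maps the label of its left end to $a$. Then $\sum_aq_{v,a}=1$, and the expectation of $\max_aq_{v,a}$ over $v$ is at most $\delta$. So with probability at least $1/2$ we have $q_{v,a}\le1/(2j)$ for all $a$. For such $v$ there are $j$ disjoint sets of labels, each of $q_v$-mass at least $1/(2j)$. These sets contribute to the cost independently, each with probability at least $1-e^{-1/(2j)}\ge1/(3j)$. Hence the cost in a random scenario is at least $j$ with probability at least $\frac12(3j)^{-j}\ge4/\sqrt\Lambda$.

By the Chernoff bound, at least $m/\sqrt\Lambda$ scenarios have cost at least $j$, except with probability $e^{-m/(4\sqrt\Lambda)}\le e^{-n-2}$. With probability above $2/3$ this holds for all labelings at once. Then every solution has OWA value at least $jW(m)/2$. A ratio below $j/2$ would therefore give NP\,$\subseteq$\,BPP, and hence NP\,=\,RP.

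(ii) Use the same instance with $m=K$ and $\Lambda=4^{\lfloor p\rfloor}$. The optimal $p$-norm is at most $K^{1/p}$ in a yes-instance. With probability above $2/3$, it is at least $jK^{1/p}/2$ in a no-instance.
\end{proof}

If $D(\pmb w)\ge3$, then by definition $\Lambda=D(\pmb w)-1$ satisfies $W(\lfloor m/\Lambda\rfloor)>W(m)/2$ for some $m\geq\Lambda$. So Theorem~\ref{thard} matches Theorem~\ref{tmain} up to a constant factor whenever such an $m$ is at least $K^\epsilon$.

\subsection{A potential function for one scenario}
\label{sec:pot}

We first explain the idea. Suppose that a base $O$ has regret $T$, and consider the swaps from the current base towards $O$. Together they raise the profile by $O(T)$. If the profile consists of many short pieces, different swaps remove different pieces, and this outweighs the increase even for a very steep potential. The difficulty is a long flat stretch, which a single swap may remove as a whole. We penalize such stretches separately. A short raise enlarges them only at a few \emph{exposed} levels. In Section~\ref{sec:alg} we learn to ignore the levels at which this happens too often.

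\paragraph{Parameters.} Fix an integer $\Gamma\ge4$ and let
\[
\theta=\left\lceil\tfrac14\log\log\Gamma\right\rceil,\quad M=32\,\theta2^\theta,\quad\Delta=2^{14}\theta4^\theta,\quad
\gamma=\lceil\log(4\Gamma^4M\Delta)\rceil,\quad\eta=2^{-\gamma},
\]
\[
A=8M\Delta+\lceil2\gamma/\theta\rceil .
\]
Since $M\Delta=O(\theta^2\log^{3/4}\Gamma)$ and $\gamma=O(\log\Gamma)$, we have $A=O(\psi(\Gamma))$.

Let $\xi(s)=0$ for $s<-\gamma$ and $\xi(s)=\min\{2^{\lfloor s\rfloor},1\}$ otherwise. Define
\[
\varphi(s)=\int_{-\infty}^s\xi(t)\,dt,\qquad\beta(s)=\xi(s-1).
\]
The function $\varphi$ is convex, non-decreasing and $1$-Lipschitz, and it vanishes for $s\le-\gamma$. For $a\ge0$, the definition gives
\begin{align}
\xi(s+a)&\le2^{\lceil a\rceil+1}(\beta(s)+\eta),\label{eup}\\
\varphi(s)-\varphi(s-a)&\ge\max\bigl\{\beta(s)\min\{a,1\},\ \min\{a,[s]_+\}\bigr\}.\label{edown}
\end{align}

\paragraph{The potential.} Fix an integer \emph{scale} $T\ge1$ and a set $H$ of $\Delta T$ \emph{ignored} levels. List the other levels in increasing order and cut the list into \emph{cells} of $4T$ levels each.

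Let $d$ be a profile. A \emph{lower half} of a cell is a set of $2T$ of its levels with the smallest values of $d$. The \emph{median} $\mu$ of the cell is the largest of these values. The \emph{roughness} of the cell is the sum of $|d(\tau)-\mu|$ over its levels. It equals the sum of $d$ over the cell minus twice the sum over a lower half. It is also the $\ell_1$-distance from $d$ to the constant functions on the cell, and hence a seminorm in $d$. Let $B$ be a union of lower halves of all cells, and put
\[
R(d)=\frac{\lVert d\rVert_1}T,\qquad L(d)=\frac{2\,d(B)}T,\qquad Q(d)=\frac{\text{total roughness}}T,
\]
where $d(B)=\sum_{\tau\in B}d(\tau)$. Then $R(d)=L(d)+Q(d)+d(H)/T$.

The set $Z(d)$ of \emph{exposed} levels consists of all cells of roughness at least $T$, together with the levels of the other cells at which $d$ is below the median. Since $d$ is integral,
\begin{equation}
\label{eZ}
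|Z(d)|\le4T\,Q(d),\qquad Z(d)\cap H=\emptyset .
\end{equation}
Finally, define
\[
\Psi_1(d)=\theta(R(d)-2A),\qquad\Psi_2(d)=\theta(L(d)-A)+\frac{R(d)}{32},
\]
\[
V_{T,H}(d)=\varphi(\Psi_1(d))+M\varphi(\Psi_2(d)).
\]

\begin{prop}
\label{praise}
For every finite set $I$ of levels, $L(d+\one_I)\le L(d)+2|I|/T$. If $|I|\le T$, then $L(d+\one_I)\le L(d)+2|I\cap Z(d)|/T$.
\end{prop}
\begin{proof}
For every choice of the lower halves of $d$, we have $L(d+\one_I)\le L(d)+2|I\cap B|/T$. This proves the first claim. In a cell of roughness less than $T$, the profile equals the median at more than $3T$ levels. If $|I|\le T$, more than $2T$ of them lie outside $I$. We can therefore choose the lower half of this cell so that it meets $I$ only at levels below the median. Then $I\cap B\subseteq Z(d)$.
\end{proof}

Now fix bases $X$ and $O$, a bijection $\pi$ as in Proposition~\ref{pexch}, and a scenario $k$. Write
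\[
d=d_k^X,\qquad d^*=d_k^O,\qquad\omega=\lVert d^*\rVert_1/T .
\]
We omit the argument $d$ from $R,L,Q,Z,\Psi_1,\Psi_2$, and we put $\beta_i=\beta(\Psi_i)$. Let $\I^+$ and $\I^-$ be the multisets of intervals on which the swaps $X-f+\pi(f)$ raise and lower $d$, respectively. Let $u^\pm=\sum_{I\in\I^\pm}\one_I$. Then $d+u^+-u^-=d^*$, and Proposition~\ref{pexch} says that $u^+\le2d^*$. In particular, each $I\in\I^+$ lies in the support of $d^*$, and $|d-u^-|=|d^*-u^+|\le d^*$. Thus
\begin{equation}
\label{eint}
u^+\le2d^*,\qquad|I|\le\omega T\ \ (I\in\I^+),\qquad\lVert d-u^-\rVert_1\le\omega T .
\end{equation}
The effective number of lowering swaps is $G=\sum_{I\in\I^-}\min\{|I|/T,1\}$.

\begin{prop}
\label{pG}
We have $|Z|/T\le16G+4\omega$ and $R\le L+(\Delta+4)G+2\omega$.
\end{prop}
\begin{proof}
The indicator of an interval $I$ is constant on all but at most two cells. Its total roughness is thus at most $\min\{|I|,4T\}$. Also $|I\cap H|\le\min\{|I|,\Delta T\}$. Summing over $\I^-$ and using the last inequality of~(\ref{eint}), we get $Q\le4G+\omega$ and $d(H)/T\le\Delta G+\omega$. Now apply~(\ref{eZ}) and $R=L+Q+d(H)/T$.
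\end{proof}

The key estimate concerns the total change of the potential,
\[
\partial V=\sum_{f\in X\setminus O}\left(V_{T,H}\bigl(d_k^{X-f+\pi(f)}\bigr)-V_{T,H}(d)\right).
\]

\begin{prop}
\label{pdrift}
For every $\omega$,
\begin{equation}
\label{ebig}
\partial V\le-\tfrac12[R-2A]_++7\theta M\omega .
\end{equation}
If $\omega\le1$, then
\begin{equation}
\label{esmall}
\partial V\le-\tfrac12[R-2A]_++\chi M\Delta\eta\,\omega+\frac{M\beta_2}{2^{10}T}\bigl(\Delta\,d^*(Z)-|Z|\bigr),
\end{equation}
where $\chi=1$ if $R\ge A/5$ and $\chi=0$ otherwise.
\end{prop}
\begin{proof}
Write $\partial V=\partial_1+M\partial_2$, where $\partial_i$ is the total change of $\varphi(\Psi_i)$. A lowering swap increases neither $\Psi_1$ nor $\Psi_2$. By~(\ref{eint}), the decreases of $\Psi_1$ add up to at least $\theta(R-\omega)$. By~(\ref{edown}), the decreases of $\varphi(\Psi_1)$ therefore add up to at least
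\begin{equation}
\label{egain}
\max\bigl\{\beta_1G,\ \min\{\theta(R-\omega),[\Psi_1]_+\}\bigr\}.
\end{equation}
This is at least $[\Psi_1]_+-\theta\omega$. The raising swaps have total length at most $2\omega T$. As $\varphi$ is $1$-Lipschitz, Proposition~\ref{praise} shows that they contribute at most $2\omega(\theta+M(2\theta+\frac1{32}))\le6\theta M\omega$ to $\partial V$. This proves~(\ref{ebig}).

Let $\omega\le1$, so that $|I|\le T$ for all $I\in\I^+$. Since $L\leq R$, any profile with $R\le A/4$ has $\Psi_1,\Psi_2\le-\theta A/2\le-\gamma$. Its potential and its $\beta_2$ are then zero. If $R<A/5$, this applies before and after every swap, and both sides of~(\ref{esmall}) vanish. So assume $\chi=1$.

\emph{The first term.} A raising swap increases $\Psi_1$ by $\theta|I|/T\le\theta$. By~(\ref{eup}), these swaps contribute at most $4\theta2^\theta\omega(\beta_1+\eta)=\frac M8\omega(\beta_1+\eta)$ to $\partial_1$. The quantity~(\ref{egain}) is at least $\frac12(\beta_1G+[\Psi_1]_+)$, because $\omega\le2A$. If $G\ge M$, then $\frac12\beta_1G\ge\frac M8\omega\beta_1$. If $G<M$, Proposition~\ref{pG} gives $R\le L+A$, so that $\Psi_1\le\Psi_2$ and $\beta_1\le\beta_2$. In both cases
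\begin{equation}
\label{ed1}
\partial_1\le-\tfrac12[R-2A]_++\tfrac M8\,\omega(\beta_2+\eta).
\end{equation}

\emph{The second term.} By Proposition~\ref{praise}, a raising swap increases $\Psi_2$ by at most the sum of $|I|/(32T)\le1$ and $2\theta|I\cap Z|/T\le2\theta$. Apply these two increments in this order. By~(\ref{eup}), the slope of $\varphi$ is at most $4(\beta_2+\eta)$ along the first and at most $4^{\theta+1}(\beta_2+\eta)$ along the second. Since $u^+\le2d^*$, the raising swaps contribute to $\partial_2$ at most
\[
(\beta_2+\eta)\left(\frac\omega4+16\,\theta4^\theta\,\frac{d^*(Z)}T\right).
\]

A lowering swap decreases $\Psi_2$ by some $z_I\ge2\theta|I\cap B|/T+|I|/(32T)$, where $B$ is a fixed union of lower halves of $d$. Let $z=\sum_{I\in\I^-}\min\{z_I,1\}$. By~(\ref{edown}), these swaps contribute at most $-\beta_2z$ to $\partial_2$. Clearly $z\ge G/32$.

We claim that $z\ge1$ whenever $\beta_2>0$. In that case $R>A/4$. By Proposition~\ref{pG}, this forces $G\ge32$ or $L\ge3$. The first alternative gives $z\ge1$ at once. In the second, (\ref{eint}) yields
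\[
\sum_{I\in\I^-}z_I\ge\frac{2u^-(B)}T\ge L-2\omega\ge1,
\]
and again $z\ge1$. Hence $\beta_2z\ge\beta_2(\frac\omega2+\frac G{64})$ in all cases.

By Proposition~\ref{pG}, $\frac G{64}+\frac\omega8\ge2^{-10}|Z|/T$. Also $16\,\theta4^\theta=2^{-10}\Delta$ and $d^*(Z)\le\omega T$. Altogether,
\begin{equation}
\label{ed2}
\partial_2\le-\frac{\beta_2\,\omega}8+\frac{\beta_2}{2^{10}T}\bigl(\Delta\,d^*(Z)-|Z|\bigr)+17\,\theta4^\theta\eta\,\omega .
\end{equation}
Add $M$ times~(\ref{ed2}) to~(\ref{ed1}). The terms $\beta_2\omega$ cancel, and~(\ref{esmall}) follows from $\frac18+17\,\theta4^\theta\le\Delta$.
\end{proof}

\subsection{An approximation algorithm based on local search}
\label{sec:alg}

Two error terms remain in~(\ref{esmall}). The one with $\chi$ will be charged to a smaller scale. The last one will be small on average over a sequence of choices of $H$.

Consider an $N$-normalized instance. Let $\mathcal T=\{1,2,4,\dots,T_{\max}\}$ be a set of scales with rational coefficients $a_T\in[0,1]$ such that
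\begin{equation}
\label{egrowth}
a_{2T}\le\Gamma a_T\qquad(T,2T\in\mathcal T).
\end{equation}
The algorithm keeps a counter $h_{k,T}(\tau)$, initially zero, for each scenario, scale and level. It performs $J=KM\Delta T_{\max}$ rounds, each consisting of three steps.
\begin{enumerate}
\item For all $k$ and $T$, let $H_{k,T}$ consist of the $\Delta T$ levels with the largest counters $h_{k,T}$. Ties are broken in favour of smaller levels. Put
\[
\Phi(X)=\sum_{T\in\mathcal T}a_TT\sum_{k\in[K]}V_{T,H_{k,T}}(d^X_k).
\]
\item Starting from any base, apply single swaps as long as one of them decreases $\Phi$ by more than $1/(8n)$. Let $X$ be the resulting base. Output all bases $X'$ with $|X\setminus X'|\le3$.
\item For all $k$ and $T$, add $\beta(\Psi_2(d_k^X))$ to $h_{k,T}(\tau)$ for every $\tau\in Z(d_k^X)$. Here $\Psi_2$ and $Z$ refer to $T$ and $H_{k,T}$.
\end{enumerate}

\begin{thm}
\label{tcore}
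Let $\mathcal M$ be strongly base orderable or paving, and let $\rho=2A=O(\psi(\Gamma))$. The algorithm runs in time polynomial in $N$, $T_{\max}$, $\log\Gamma$ and the input size. For every base $O$, the output contains either $O$ itself or a base $X$ with
\begin{equation}
\label{ecore}
\sum_{T\in\mathcal T}a_T\sum_{k\in[K]}[r_k(X)-\rho T]_+\ \le\ 1+\rho\sum_{T\in\mathcal T}a_T\sum_{k:\,r_k(O)>T}r_k(O).
\end{equation}
\end{thm}
\begin{proof}
Only levels below $N+(\Delta+4)T_{\max}$ are ever used. All numbers are rationals of polynomial length. The function $\Phi$ is nonnegative and polynomially bounded, because $\varphi(s)\le1+[s]_+$. Hence each local search takes polynomially many steps.

Suppose that $O$ is not output. Then in every round the local optimum $X$ satisfies $|X\setminus O|\ge4$, and Proposition~\ref{pexch} provides a bijection. Denote the left-hand side of~(\ref{ecore}) by $\mathcal E(X)$ and the double sum on its right-hand side by $\mathcal E^*$. Call a pair $(k,T)$ \emph{small} if $r_k(O)\le T$, that is, if $\omega\le1$.

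Fix a round. The changes of $\Phi$ under the at most $n$ swaps of the bijection add up to at least $-1/8$. We bound this sum from above by applying~(\ref{esmall}) to the small pairs and~(\ref{ebig}) to the others, each multiplied by $a_TT$. The negative first terms add up to $-\frac12\mathcal E(X)$. The last terms of~(\ref{ebig}) add up to $7\theta M\mathcal E^*$.

Consider a small pair for which $\chi\omega\ne0$. Then $r_k(O)$ is a positive multiple of $16$, so $T\ge16$ and $T/16\in\mathcal T$. Moreover $r_k(X)\ge AT/5$, which gives $r_k(X)-\rho T/16\ge3AT/40\ge T$. By~(\ref{egrowth}) and the choice of $\gamma$,
\[
a_TT\,M\Delta\eta\,\omega\le\Gamma^4M\Delta\eta\,a_{T/16}\,T\le\tfrac14\,a_{T/16}\,[r_k(X)-\rho T/16]_+ .
\]
So the terms with $\chi$ add up to at most $\frac14\mathcal E(X)$. We have shown that in every round
\begin{equation}
\label{eround}
\tfrac14\mathcal E(X)\le\tfrac18+7\theta M\mathcal E^*+\frac M{2^{10}}\sum_{(k,T)\text{ small}}a_T\,\beta_2\bigl(\Delta\,d_k^O(Z)-|Z|\bigr),
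\end{equation}
where $\beta_2$ and $Z$ depend on the pair and on the round.

Now fix a small pair. Let $h$ be its final vector of counters. Then $\lVert h\rVert_1$ is the sum of $\beta_2|Z|$ over all rounds. A counter is increased only when its level is not ignored, that is, when $\Delta T$ other counters are at least as large. Each increase is at most $1$. Therefore $h(\tau)\le\lVert h\rVert_1/(\Delta T)+1$ for all $\tau$. As $\lVert d_k^O\rVert_1\le T$, it follows that
\[
\sum_{\text{rounds}}\beta_2\bigl(\Delta\,d_k^O(Z)-|Z|\bigr)=\Delta\sum_\tau d_k^O(\tau)h(\tau)-\lVert h\rVert_1\le\Delta T .
\]
The average of the last term of~(\ref{eround}) over the $J$ rounds is thus at most $2^{-10}M\cdot2K\Delta T_{\max}/J<1/8$. In some round, then, $\mathcal E(X)\le1+28\,\theta M\mathcal E^*\le1+\rho\,\mathcal E^*$.
\end{proof}

\subsection{Application to OWA and $p$-norm minimization}
\label{sec:appl}

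We now prove Theorem~\ref{tmain}. By Proposition~\ref{pscale}, we may consider regrets in an $N$-normalized instance. Let $O$ be an optimal base, and let $y_1\ge\dots\ge y_K$ be its sorted regrets. They are at most $nN$. In each case we run the algorithm for polynomially many choices of the coefficients $a_T$ and return the best base that is output. If this is not optimal, then~(\ref{ecore}) holds for some output base $X$ in every run.

\subsubsection{The case of OWA}

Let $D=D(\pmb w)$, $\Gamma=2D^2$ and $\OPT=\OWA_{\pmb w}(\pmb y)$. For $k\in[K]$, let $k'$ be the largest power of two not exceeding $k$. Let $\hat y_k$ be $y_{k'}$ rounded up to a power of two, where zero stays zero. Put $\hat y_k=0$ for $k>K$. Then $y_k\le\hat y_k\le2y_{\lceil k/2\rceil}$, so $\OWA_{\pmb w}(\hat{\pmb y})\le4\,\OPT$.

The vector $\hat{\pmb y}$ is determined by a monotone sequence of length $O(\log K)$ with $O(\log(nN))$ possible values. There are polynomially many such sequences, and we try them all. For the correct one, define
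\[
T_\ell=\max\Bigl\{1,\ \max_{i\ge0}2^i\,\hat y_{\ell D^{2i}}\Bigr\}\quad(\ell\in[K]),\qquad
a_T=\sum_{\ell:\,T_\ell\ge T}\lambda_\ell\,\Gamma^{-\log(T_\ell/T)} .
\]
Each $T_\ell$ is a power of two, and we take $T_{\max}=\max_\ell T_\ell\le2nNK$. The coefficients lie in $[0,1]$ and satisfy~(\ref{egrowth}).

If $T=T_\ell/2^i$, then $\hat y_{\ell D^{2i}}\le T$. So fewer than $\ell D^{2i}$ of the values $y_k$ exceed $T$, and their sum is at most $D^{2i}\Top_\ell(\pmb y)$. Keeping only the terms with $T=T_\ell$ on the left of~(\ref{ecore}), we obtain
\[
\sum_\ell\lambda_\ell\sum_k[r_k(X)-\rho T_\ell]_+\le1+\rho\sum_\ell\lambda_\ell\sum_{i\ge0}\Gamma^{-i}D^{2i}\Top_\ell(\pmb y)=1+2\rho\,\OPT .
\]
Next, $\ell\,\hat y_{\ell D^{2i}}\le\sum_{k\le\ell}\hat y_{kD^{2i}}$. Proposition~\ref{pdil} therefore gives
\[
\sum_\ell\lambda_\ell\,\ell\,T_\ell\le1+\sum_{i\ge0}2^i\sum_kw_k\,\hat y_{kD^{2i}}\le1+\sum_{i\ge0}2^{-i}\,\OWA_{\pmb w}(\hat{\pmb y})\le1+8\,\OPT .
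\]
Using~(\ref{etop}) with $t=\rho T_\ell$, we conclude that $\OWA_{\pmb w}(\pmb r(X))\le10\rho(\OPT+1)$, where $\rho=O(\psi(D))$. Proposition~\ref{pscale} now yields the first part of Theorem~\ref{tmain}.

\subsubsection{The case of $p$-norms}

If $p>\log K$, the $p$-norm is within a factor of two of the maximum. The first part then gives the ratio $O(\psi(K))=O(p/\log p)$. Let $2\le p\le\log K$. We guess the least power of two $Y\ge1$ with $Y\ge\lVert\pmb y\rVert_p$, and we take
\[
\Gamma=2^p,\qquad T_{\max}=Y,\qquad a_T=(T/Y)^{p-1}.
\]
The right-hand side of~(\ref{ecore}) is at most $1+2\rho\lVert\pmb y\rVert_p^p/Y^{p-1}\le3\rho Y$. The term $T=Y$ on the left shows that $r_k(X)\le4\rho Y$ for all $k$.

Hence, for each $k$ with $r_k(X)\ge2\rho$, there is a scale $T$ with $2\rho T\le r_k(X)\le4\rho T$. The corresponding term on the left is at least $\rho\,(r_k(X)/(4\rho))^p/Y^{p-1}$. So the sum of $(r_k(X)/(4\rho))^p$ over these $k$ is at most $3Y^p$, and
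\[
\lVert\pmb r(X)\rVert_p\le7\rho Y+2\rho K^{1/p}\le14\rho\bigl(\lVert\pmb y\rVert_p+K^{1/p}\bigr).
\]
Here $\rho=O(p/\log p)$. Proposition~\ref{pscale} with $F=K^{-1/p}\lVert\cdot\rVert_p$ completes the proof of Theorem~\ref{tmain}.\qed

\subsubsection{Particular weight distributions}

\begin{cor}
\label{ccvar}
On strongly base orderable and on paving matroids, min-max regret is approximable within $O(\log K/\log\log K)$. The average of the $\ell$ largest regrets is approximable within $O(\psi(K/\ell))$. Unless NP\,=\,RP, both bounds are optimal up to a constant factor for the class of strongly base orderable matroids, the second for every function $\ell=\ell(K)$ computable in time polynomial in $K$ for which $K/\ell$ is eventually at least an absolute constant.
\end{cor}
\begin{proof}
For these weights $D(\pmb w)\le\lceil2K/\ell\rceil$ by Proposition~\ref{pdil}. For the lower bound, use Theorem~\ref{thard} with $m=K$ and $\Lambda=\lfloor K/\ell\rfloor$.
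\end{proof}

Weights are often produced by a \emph{generator}, a concave non-decreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$, through $W(m)=g(m/K)$. Let $D_g$ be the least integer $D\ge2$ with $g(u/D)\le g(u)/2$ for all $u\in(0,1]$. Put $D_g=\infty$ if there is none.

\begin{cor}
\label{cgen}
Let $g$ be a fixed generator whose weights are rational and computable in polynomial time, and assume NP\,$\neq$\,RP. Consider $\textsc{Owa}~\mathcal P$ on the class of strongly base orderable matroids, either for costs or for regrets. A constant ratio is achievable if and only if $D_g<\infty$. In that case the best ratio is $\Theta(\psi(D_g))$.
\end{cor}
\begin{proof}
We have $D(\pmb w)\le D_g$ for every $K$, which gives the upper bound. For each integer $\Lambda$ with $\Lambda_0\le\Lambda<D_g$ there is $u$ with $g(u/\Lambda)>g(u)/2$. As $g$ is continuous on $(0,1]$, Theorem~\ref{thard} applies with $m=\lfloor uK\rfloor$. If there is no such $\Lambda$, then $\psi(D_g)=O(1)$ and the lower bound is trivial.
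\end{proof}

The case $w_1=\Theta(1/\sqrt K)$, singled out in~\cite{BGKZ23}, has no single answer. For the average of the $\lceil\sqrt K\rceil$ largest regrets, the best ratio on strongly base orderable matroids is $\Theta(\log K/\log\log K)$ unless NP\,=\,RP. Weights proportional to $1/\lceil\sqrt k\,\rceil$ have a largest weight of the same order. For them $W(m)=\Theta(\sqrt{m/K})$, so their dilation is bounded and the ratio is constant.

\section{Conclusions}
\label{sec:concl}

We have shown that OWA regret with non-increasing weights is approximable within $O(\psi(D(\pmb w)))$ on strongly base orderable and paving matroids. For min-max regret this replaces a linear ratio by $O(\log K/\log\log K)$. Unless NP\,=\,RP, this order cannot be improved even for costs on partition matroids. The constants in the analysis are large, and we have not tried to reduce them.

The main open problem is whether the same ratio holds for all matroids, or at least for spanning trees of all graphs. Our proof uses the class of the matroid only through Proposition~\ref{pexch}. That proposition cannot hold in general. Applied to the hyperplanes spanned by subsets of $O$, it forces every swap to be a symmetric exchange. No such bijection exists for suitable bases of the direct sum of two copies of the graphic matroid of $K_4$. It is also open whether costs and regrets have exactly the same approximation threshold, and not just the same order.

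\end{document}
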